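# A Short Proof of the Lower Bound for Differentially Private Multi-party Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of privately summing $n$ bits held by mutually distrustful parties. Chan, Shi and Song (ESA 2012) showed that if a protocol is $(\epsilon,\delta)$-differentially private against coalitions of size $t$, and $m$ parties have at most $t$ neighbors each, then its error is $\Omega(\sqrt m)$ with constant probability, whatever the number of rounds. We give a short, self-contained proof. We draw a second input from the posterior distribution given the transcript. Privacy forces the two inputs to disagree in many positions, so their sums are often far apart, yet the protocol's estimate is equally good for both. The only inequality we need beyond the triangle inequality and the union bound is Cauchy–Schwarz. The proof gives explicit constants, and it holds for every $\epsilon$ and every $\delta<1$.

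## 1 Introduction

Differential privacy [DMNS06] limits what an observer of a computation can learn about any one input. In the distributed setting of Beimel, Nissim and Omri [BNO08], the inputs belong to $n$ parties, and the observer is a coalition of some of them. The basic question is how accurately the parties can estimate the sum of their bits.

Chan, Shi and Song [CSS12] answered this question for sparse communication graphs: the error is $\Omega(\sqrt n)$ with constant probability, however long the parties interact. Their proof starts from the fact that independent inputs stay independent given the transcript, and then takes two further steps. First, it defines *bad* transcripts, which reveal too much about some bit, and bounds their probability. Second, it proves a two-sided anti-concentration inequality for sums of unequally biased bits. This step uses sub-Gaussian estimates, the moment generating function of a squared sum, and Hoeffding's inequality.

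This paper keeps the starting point and replaces each of the two further steps by a calculation of a few lines.

### 1.1 Informal Summary of Main Results

Throughout, $p:=\frac{1-\delta}{1+e^\epsilon}$.

**Lower Bound (Theorem 1).** If $m$ parties have at most $t$ neighbors each, then privacy against coalitions of size $t$ forces an error of at least $\frac14\sqrt{pm}$ with probability at least $\frac{3p}{32}$. This contains Theorem 1 of [CSS12], including its dependence on $\epsilon$. That theorem assumes $\epsilon\le\ln 99$ and $\delta\le\frac1{4n}$, and we need neither assumption.

**Tightness (Theorem 2).** For all $\epsilon\ge1$ and $\delta<1$, the optimal root-mean-square error in the client-server model is within a factor of $2$ of $\sqrt{pn}$.

**Techniques.** We run the protocol on a random input $\mathbf X$ and draw a *twin* $\mathbf X'$ from the posterior distribution given the transcript. The twin serves two purposes.

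- The neighbors of party $i$ can sample $X_i'$ on their own. It is therefore a guess at $X_i$, and privacy makes the guess wrong with probability at least $p$. This bound is an average over transcripts, which is all we need, so no transcript has to be classified as good or bad.
- Given the transcript, each $X_i-X_i'$ lies in $\{-1,0,1\}$ and has mean zero, however biased the posterior is. The estimate cancels when we subtract the errors on $\mathbf X$ and $\mathbf X'$. What remains is a sum of random signs, whose second and fourth moments can be read off.

## 2 Related Work

Beimel *et al.* [BNO08] proved a lower bound for summation that weakens as the number of rounds grows. The product formula (1) below is Lemma 2.10 in the full version of their paper. McGregor *et al.* [MMP+10] used conditional independence given the transcript to prove two-party lower bounds, and [CSS12] applied it to communication graphs. Our Lemma 1 is this known observation, which we reprove for completeness.

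Several other proofs work in the local model, where parties talk only to a server. Hsu, Khanna and Roth [HKR12] combine independence with anti-concentration to get an $\Omega(\sqrt n)$ bound for heavy hitters over a two-element universe, for $\epsilon\le\frac12$. They already allow constant $\delta<1$. Vadhan [Vad17] sketches the argument of [CSS12] for pure differential privacy, taking the anti-concentration bound as known. Bun, Nelson and Stemmer [BNS18] refine the argument for non-interactive protocols to capture the failure probability.

These arguments first show that the posterior bits have bounded bias, and then apply an anti-concentration bound for such bits. Quoting the Berry–Esseen theorem would shorten the second step. However, it would leave the first step in place, rest the proof on a deeper theorem, and require a separate argument for small $m$.

Joseph *et al.* [JMNR19] take a different route. They extend information-complexity techniques of [BGM+16] to hypothesis testing by fully interactive local protocols. For small $\epsilon$, this yields the sharper bound $\Omega(\sqrt n/\epsilon)$ in that model. The factor $1/\epsilon$ is not part of the theorem of [CSS12], and we do not obtain it.

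Each of our ingredients is standard. Subtracting an independent copy is classical symmetrization, and Lemma 3 is the moment argument of Paley and Zygmund [PZ32]. The bound on guessing a private bit is the hypothesis-testing form of differential privacy [WZ10, KOV15]. Resampling inputs from the posterior appears in [JMNR19], where it is used to simulate one protocol by another. Our contribution is to let a single posterior sample act both as the coalition's guess and as the symmetrizing copy. We are not aware of an earlier proof of the theorem along these lines.

## 3 Problem Definition and Assumptions

We work in the model of [CSS12]. Party $i\in[n]$ holds a bit $x_i$ and private coins, and the coins of different parties are independent. The goal is to estimate $\mathsf{sum}(\mathbf x):=\sum_i x_i$.

**Trust and Attack Model.** All parties follow the protocol. A *coalition* is a set $T$ of parties. Its *view* $\Pi(\mathbf x)_{|T}$ consists of its members' bits and coins, and the messages they send or receive. We consider coalitions of size $t<n$, so that some party is left to protect.

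**Communication Model.** Messages travel along the edges of a fixed *communication graph*, for an arbitrary finite number of rounds. What a party sends is determined by its bit, its coins and the messages it has received so far. The *transcript* $\pi$ lists every message with its round, sender and receiver. We write $\pi_i$ for the part sent or received by party $i$. As in [CSS12], transcripts are discrete and the estimate is a function $\mathsf{est}(\pi)$ of the transcript. The *additive error* is $|\mathsf{est}(\pi)-\mathsf{sum}(\mathbf x)|$.

### 3.1 Preliminaries

**Definition 1 (Privacy Against a Coalition).** *A protocol $\Pi$ is $(\epsilon,\delta)$-differentially private against $T$ if*
$$\Pr[\Pi(\mathbf x)_{|T}\in S]\le e^\epsilon\Pr[\Pi(\mathbf y)_{|T}\in S]+\delta$$
*whenever $S$ is a set of views and $\mathbf x,\mathbf y$ differ only in the bit of one party outside $T$.*

## 4 Lower Bound via Posterior Resampling

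We state the main result, specialize it to the two communication models of [CSS12], and then prove it.

**Theorem 1 (Lower Bound for Size-$t$ Coalitions).** *Let $\epsilon\ge0$, $0\le\delta<1$ and $p:=\frac{1-\delta}{1+e^\epsilon}$. Let $\Pi$ be $(\epsilon,\delta)$-differentially private against every coalition of size $t$. Let $M$ be a set of $m\ge1$ parties with at most $t$ neighbors each. Then there is an input $\mathbf x\in\{0,1\}^n$, equal to zero outside $M$, on which*
$$\Pr\Big[\,|\mathsf{est}(\pi)-\mathsf{sum}(\mathbf x)|\ge\tfrac14\sqrt{pm}\,\Big]\ge\frac{3p}{32}.$$

To recover Theorem 1 of [CSS12], put $\gamma:=2e^\epsilon$. If $\delta\le\frac14$, and in particular if $\delta\le\frac1{4n}$, then
$$p\ge\frac{3}{4+2\gamma}\ge\frac1{1+\gamma}\ge\frac{\gamma}{(1+\gamma)^2}.$$
So the error is at least $\frac14\cdot\frac{\sqrt\gamma}{1+\gamma}\sqrt m$ with probability at least $\eta:=\frac{3}{32(1+\gamma)}$, which depends only on $\epsilon$.

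**Corollary 1 (Client-Server Model).** *Let $n$ parties communicate only with an aggregator, in a protocol that is $(\epsilon,\delta)$-differentially private against each single node. Then on some input the error is at least $\frac14\sqrt{pn}$ with probability at least $\frac{3p}{32}$.*

*Proof.* Regard the aggregator as one more party, which ignores its bit. Apply Theorem 1 with $t=1$, taking $M$ to be the $n$ other parties. □

**Corollary 2 (General Setting).** *Let a protocol be $(\epsilon,\delta)$-differentially private against every coalition of size $t$, and let its communication graph have at most $\frac14n(t+1)$ edges. Then on some input the error is at least $\frac14\sqrt{pn/2}$ with probability at least $\frac{3p}{32}$.*

*Proof.* The degrees add up to at most $\frac12n(t+1)$, so at most $\frac n2$ of them exceed $t$. Apply Theorem 1 with $m\ge\frac n2$. □

**Proof Overview for Theorem 1.** Lemma 1 describes the posterior from which the twin is drawn. Lemma 2 shows that the input and its twin often disagree. Lemma 3 turns these disagreements into a gap between the two sums.

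**Notation.** Let $X_i$ be independent uniform bits for $i\in M$, and let $X_i:=0$ for $i\notin M$. From now on, $\pi$ is the transcript of an execution on $\mathbf X$.

**Lemma 1 (The Posterior Is a Local Product).** *Given $\pi$, the bits $X_i$, $i\in M$, are independent. Moreover, $\Pr[X_i=1\mid\pi]$ is a function $q_i(\pi_i)$ of $\pi_i$ alone.*

*Proof.* Fix a transcript $\tau$ of positive probability. Let $f_i(b,\tau_i)$ be the probability, over its own coins, that party $i$ sends exactly the outgoing messages of $\tau_i$ when it holds $b$ and is fed the incoming ones. An execution produces $\tau$ if and only if every party is consistent with $\tau$ in this sense. Since the coins are independent,
$$\Pr[\pi=\tau\mid\mathbf X=\mathbf x]=\prod_{i\in[n]}f_i(x_i,\tau_i).\tag{1}$$
By Bayes' rule, for every $\mathbf x$ that is zero outside $M$,
$$\Pr[\mathbf X=\mathbf x\mid\pi=\tau]=\prod_{i\in M}\frac{f_i(x_i,\tau_i)}{f_i(0,\tau_i)+f_i(1,\tau_i)}.\qquad\square$$

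**The Twin.** For each $i\in M$, draw a fresh independent uniform $U_i\in[0,1)$. Set $X_i':=1$ if $U_i<q_i(\pi_i)$, and $X_i':=0$ otherwise. For $i\notin M$, set $X_i':=0$. By Lemma 1, given $\pi$, the vectors $\mathbf X$ and $\mathbf X'$ are independent samples from the same product distribution.

**Lemma 2 (The Twin Often Disagrees).** *For every $i\in M$, $\Pr[X_i'\ne X_i]\ge p$.*

*Proof.* Choose a coalition $T$ of size $t$ that contains all neighbors of $i$ but not $i$ itself. Its view determines $\pi_i$. So once $U_i$ is fixed, $X_i'$ is a function of that view. Apply Definition 1 with $U_i$ and the other parties' bits fixed, and then average over them. As they are independent of $X_i$, we get
$$\Pr[X_i'=b\mid X_i=b]\le e^\epsilon\Pr[X_i'=b\mid X_i=1-b]+\delta\qquad(b=0,1).$$
Averaging over $b$ gives $1-\Pr[X_i'\ne X_i]\le e^\epsilon\Pr[X_i'\ne X_i]+\delta$, which rearranges to the claim. □

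The last lemma is a moment calculation, which we carry out in Section 4.1. Its hypothesis on $\Pr[D_i\neq0]$ is not conditioned on $\pi$.

**Lemma 3 (Random Signs Spread Out).** *Let $D_i\in\{-1,0,1\}$, $i\in M$, be independent with mean zero given $\pi$. Suppose that $\Pr[D_i\ne0]\ge p$ for each $i$. Then $W:=\sum_{i\in M}D_i$ satisfies $\Pr\big[|W|\ge\frac12\sqrt{pm}\big]\ge\frac{3p}{16}$.*

**Proof of Theorem 1:** The pairs $(\mathbf X,\pi)$ and $(\mathbf X',\pi)$ have the same distribution. Hence so do the two errors
$$Z:=\mathsf{sum}(\mathbf X)-\mathsf{est}(\pi)\qquad\text{and}\qquad Z':=\mathsf{sum}(\mathbf X')-\mathsf{est}(\pi).$$
By the construction of the twin and Lemma 2, the differences $D_i:=X_i-X_i'$ satisfy the hypotheses of Lemma 3. Their sum is $W=Z-Z'$. If $|W|\ge\frac12\sqrt{pm}$, then $|Z|$ or $|Z'|$ is at least $\frac14\sqrt{pm}$. Therefore
$$2\Pr\big[|Z|\ge\tfrac14\sqrt{pm}\big]\ \ge\ \Pr\big[|W|\ge\tfrac12\sqrt{pm}\big]\ \ge\ \frac{3p}{16}.$$
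The claimed bound thus holds on average over $\mathbf X$, and so it holds for some value $\mathbf x$. □

*Remark.* The estimate need not be announced. Suppose that some party $j$ computes it from its own view and keeps it. Record it in the transcript as a final message from $j$ to itself. Formula (1) still holds and $\pi_i$ is unchanged for $i\ne j$, so the same proof applies to $M\setminus\{j\}$. In particular, Corollary 1 holds as stated when the aggregator keeps its estimate.

### 4.1 Random Signs Spread Out

**Proof of Lemma 3:** Expand $W^2$ and $W^4$. A monomial in which some $D_i$ occurs exactly once has mean zero given $\pi$, and hence mean zero. Since $D_i^2\in\{0,1\}$, the remaining terms give
$$v:=E[W^2]=\sum_iE[D_i^2]\ge pm,$$
$$E[W^4]=\sum_iE[D_i^4]+3\sum_i\sum_{j\ne i}E[D_i^2D_j^2]\le 3mv.$$
Let $A$ be the event $W^2\ge v/4$. Its complement contributes at most $v/4$ to $E[W^2]$. So by Cauchy–Schwarz,
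$$\tfrac34v\le E[W^2\mathbf 1_A]\le\sqrt{3mv\Pr[A]}.$$
Hence $\Pr[A]\ge\frac{3v}{16m}\ge\frac{3p}{16}$, and on $A$ we have $|W|\ge\frac12\sqrt{pm}$. □

## 5 A Matching Protocol

For $\epsilon\ge1$, the scale $\sqrt{pn}$ has the right dependence on all three parameters. The matching protocol is known: it is randomized response [War65] in its $(\epsilon,\delta)$ form [KOV15]. This section is not needed for Theorem 1.

**Theorem 2 (Optimal Error in the Client-Server Model).** *Let $\epsilon\ge1$ and $0\le\delta<1$. Among the protocols of Corollary 1, the optimal worst-case root-mean-square error lies between $\frac12\sqrt{pn}$ and $2\sqrt{pn}$.*

*Proof.* In the notation of Section 4, with $m=n$, we have $pn\le E[(Z-Z')^2]\le4E[Z^2]$. This gives the lower bound.

For the upper bound, each party sends one message. With probability $\delta$ it sends $x_i$, marked as exact. Otherwise it sends a bit $y_i$, obtained by flipping $x_i$ with probability $\frac1{1+e^\epsilon}$. Changing $x_i$ changes the probability of each unmarked message by a factor of at most $e^\epsilon$. So the protocol is $(\epsilon,\delta)$-differentially private against every coalition.

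The aggregator adds up the exact bits and, for the other parties, the values $\frac{(e^\epsilon+1)y_i-1}{e^\epsilon-1}$. Each such value has mean $x_i$ and variance $\frac{e^\epsilon}{(e^\epsilon-1)^2}$. On every input, the mean squared error is therefore
$$\frac{(1-\delta)\,n\,e^\epsilon}{(e^\epsilon-1)^2}=pn\cdot\frac{1+e^{-\epsilon}}{(1-e^{-\epsilon})^2}\le4pn.\qquad\square$$
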